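# Online Anomaly Thresholding through Ranks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Sankararaman and Narayanaswamy (2024) bound the mistakes and abstentions of an online anomaly thresholding algorithm that adapts to distribution shifts and uses offline data. We give a short proof of their main theorem from Hoeffding's inequality for binomial variables and the independence of sequential ranks. It needs no time-uniform concentration and no martingales.

The printed theorem is false without three corrections, and we give a counterexample for each. Two are matters of convention. The third is that the improved abstention bound requires more than agreement of one quantile between the offline data and the stream. We prove the corrected theorem with the original failure probability and explicit constants, and give a replacement bound for the case where only the quantiles agree.

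## 1. Introduction and Motivation

An online anomaly detector must turn each incoming score into a decision. If an anomaly is a score above the $p$th quantile of the current distribution, the detector can maintain a confidence interval for that quantile and abstain on scores inside it. Sun, Sankararaman and Narayanaswamy (2024), henceforth SSN, combine this rule with change detection and offline data in their Algorithm 5. Their main result, Theorem 6, bounds its mistakes and abstentions on a piece-wise stationary stream of length $T$ with $K$ offline datasets. The failure probability is $(K+2T)\alpha$.

Their proof passes through theorems for three special cases. It rests on an empirical process inequality that is uniform over all times and quantile levels, and on martingale bounds for the abstentions from both above and below. We show that none of these tools is needed.

### 1.1. The statement to be proved

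Theorem 6 of SSN needs the following corrections.

**(i) The first segment must be counted.** The printed sums have one term per change point, but there is one more segment than there are change points. With no changes and no offline data the printed abstention bound is zero, yet the algorithm abstains on the first score. We sum over all segments.

**(ii) Out-of-range endpoints must be infinite.** Equation (1) of SSN clips the upper endpoint to the sample maximum. On an i.i.d. stream with $p$th quantile $q$ and no offline data, the event $S_1<S_2<q$ then produces a false positive. Its probability is $p^2/2$ however small $\alpha$ is, while the theorem promises no mistakes. We use infinite endpoints, as Howard and Ramdas (2022) do.

**(iii) Equal quantiles do not give the improved abstention bound.** The introduction of SSN speaks of matching distributions, but their theorem asks only for matching $p$th quantiles. The weaker condition suffices for the mistake bound. It does not suffice for the abstention bound (Section 3), which we prove for matching distributions.

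### 1.2. Main result and technical contributions

Theorem 4 is the corrected statement. Two observations shorten its proof.

**1. A plain union bound gives coverage.** The algorithm doubles the radius of a confidence sequence. By Hoeffding's inequality, one such interval misses its quantile with probability $O(\alpha^2)$. The theorem is vacuous unless $T\alpha<1$, so we can afford a union bound over all $O(T^2)$ windows.

**2. Abstention is a rank event.** A score falls in the interval only if its rank among the earlier scores lies in a fixed band. Sequential ranks are independent and uniform, so one Chernoff bound counts the abstentions. A dataset of $N$ points from the same distribution just starts the count at index $N$.

## 2. Notations and Problem Formulation

Fix $p,\alpha\in(0,1)$. As in SSN, every distribution $f$ is atomless and has a unique quantile $Q_f(s)$ at each level $s\in(0,1)$. Ties have probability zero and are ignored. For $n\ge1$ put

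$$\beta=\frac{\alpha}{1612},\qquad \ell(n)=\ln\ln(en)+0.8\ln\frac1\beta,\qquad u_n=0.85\sqrt{\frac{\ell(n)}n},\qquad w_n=nu_n,$$

and let $u_0=1$. For $n\ge1$, the sequence $u_n$ decreases, $w_n$ increases, and

$$w_n\ge2,\qquad e^{-2nu_n^2}\le\beta. \tag{1}$$

The *quantile shift* $\mathrm{Shift}(f,g)$ is the supremum of those $\delta\in[0,\min(p,1-p))$ for which

$$Q_f(p+\delta)\le Q_g(p-\delta)\quad\text{or}\quad Q_g(p+\delta)\le Q_f(p-\delta).$$

### 2.1. Online Data Stream

The scores $S_1,\dots,S_T$ are independent, and $1=\tau_0<\dots<\tau_{H+1}=T+1$. For $0\le k\le H$, *segment* $k$ consists of the times in $[\tau_k,\tau_{k+1})$ and has length $L_k$. Its scores have distribution $f_k$, and such a score is an *anomaly* if it exceeds $q_k=Q_{f_k}(p)$.

Set $\Delta_k=\mathrm{Shift}(f_{k-1},f_k)$ for $k\ge1$, set $\Delta_0=1$, and define

$$D_k=\frac{80}{\Delta_k^2}\ln\frac{1612}{\alpha\Delta_k^2}.$$

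### 2.2. Offline Datasets

For $1\le j\le K$, dataset $\mathcal D_j$ consists of $N_j$ i.i.d. draws from $g_j$. The datasets and the stream are mutually independent. Dataset $j$ *matches* segment $k$ if $Q_{g_j}(p)=q_k$.

### 2.3. Online Anomaly Thresholding Algorithm

Let a sample $A$ have entries $y_1<\dots<y_n$. Put $y_i=-\infty$ for $i\le0$ and $y_i=+\infty$ for $i>n$. With $a=np-2w_n$ and $b=np+2w_n$, define

$$C(A)=\left[\frac{y_{\lfloor a\rfloor}+y_{\lceil a\rceil}}2,\ \frac{y_{\lfloor b\rfloor}+y_{\lceil b\rceil}}2\right]\cap\mathbb R,\qquad C(\emptyset)=\mathbb R .$$

The following is Algorithm 5 of SSN with its subroutines written out, and with $S_t$ as the score labelled at time $t$.

> **Algorithm 1.** Set $r=1$. At each time $t$, let $W=S_{r:t-1}$ be the current *window*.
>
> 1. If the intervals $C(V)$, over all prefixes and suffixes $V$ of $W$, have no common point, raise an *alarm*: abstain and set $r=t$.
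> 2. Otherwise let $J=\{j:C(\mathcal D_j)\cap C(W)\neq\emptyset\}$. The *reference sample* is $A=\mathcal D_j\cup W$ if $J=\{j\}$, and $A=W$ if $|J|\ne1$. Declare an anomaly if $S_t$ is above $C(A)$, declare it benign if it is below, and abstain if $S_t\in C(A)$.

### 2.4. Performance Measures

We write $\mathrm{FP}+\mathrm{FN}$ for the number of wrong declarations and $\mathrm{Abstains}$ for the number of abstentions. A sample $A$ *covers* $q$ if $q\in C(A)$. No mistake can occur when the reference sample covers the current quantile.

## 3. Lower Bound: Matching one quantile is not enough

A large, widely spread dataset widens the band of ranks on which the algorithm abstains. It may do so while placing no points in the region where the stream lives.

**Proposition 1.** Let $p=1/2$, $\alpha=T^{-2}$, $H=0$, $K=1$ and $N=N_1=\lceil T^{3/2}\rceil$. Let the offline data be uniform on $[0,2]$ and the stream uniform on $[1-N^{-2},1+N^{-2}]$. There is a constant $c>0$ such that, with probability tending to one as $T\to\infty$,

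$$\mathrm{Abstains}\ge c\,T^{3/4}(\ln T)^{3/2}.$$

The medians agree here, and the assumptions of SSN hold. Even with the first segment counted, their Theorem 6 would give $T^{1/4}$ abstentions up to logarithmic factors. The explicit version in their Appendix E would give $O(T^{3/4}\sqrt{\ln T})$. Both bounds therefore fail. The proof is in Appendix C, and the main theorem does not depend on it.

## 4. Special Case: Stationary samples

Two lemmas supply all the concentration we need. Call a sample $A$ of size $n\ge 1$ *tight* for a distribution with distribution function $F$ if $|F(x)-p|\le3u_n$ for every $x\in C(A)$.

**Lemma 2 (One interval).** Let $A$ have $n\ge1$ independent entries.

- (a) If all entries have $p$th quantile $q$, then $A$ covers $q$ with probability at least $1-2\beta^2$.
- (b) If all entries have distribution $f$, then $A$ is tight for $f$ with probability at least $1-8\beta$.
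- (c) If $A$ is tight for $f$, a sample $A'$ of size $n'$ is tight for $g$, and $3\max(u_n,u_{n'})<\mathrm{Shift}(f,g)$, then $C(A)\cap C(A')=\emptyset$.

For $N\ge0$ and $L\ge1$ define the following two quantities, both increasing in $L$:

$$\Phi(N,L)=7\sqrt{\ell(N+L)}\,\big(\sqrt{N+L}-\sqrt N\big),\qquad \Psi(N,L)=14\sqrt{(N+L)\,\ell(N+L)}\,\ln L .$$

**Lemma 3 (Counting abstentions).** Let $Y_1,\dots,Y_L$ be i.i.d. from $f$. Let $M$ be an independent sample of $N\ge0$ i.i.d. draws from $g$, where $Q_f(p)=Q_g(p)=q$. Let $Z$ count the indices $1\le n<L$ for which $Y_{n+1}\in C(M\cup Y_{1:n})$ and both $Y_{1:n}$ and $M\cup Y_{1:n}$ cover $q$. With probability at least $1-\alpha$,

$$Z\le\Gamma+4\ln L+34\ln(1/\alpha),$$

where $\Gamma=\Phi(N,L)$ if $N=0$ or $g=f$, and $\Gamma=\Psi(N,L)$ otherwise.

## 5. The General Case

The next two assumptions follow from Assumptions 5.1 and 6.1 of SSN, read over all segments.

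**Assumption 5.1 (Detectable changes).** For $1\le k\le H$, we have $\Delta_k>0$ and $\min(L_{k-1},L_k)\ge D_k/2$.

**Assumption 5.2 (Separated datasets).** The distributions $g_j$ have distinct $p$th quantiles. If dataset $j$ does not match segment $k$, then $3u_{N_j}<\mathrm{Shift}(f_k,g_j)$.

At most one dataset matches segment $k$. Call it $M_k$, with $M_k=\emptyset$ if there is none, and let $N^{(k)}=|M_k|$. Let $\widehat\tau^{(k)}$ be the least integer $n\ge0$ such that

$$3(u_n+u_{N_j})\le\mathrm{Shift}(f_k,g_j)\quad\text{for every dataset $j$ not matching segment $k$.} \tag{2}$$

Finally, put

$$\Gamma_k=\begin{cases}\Phi(0,L_k)&\text{if }M_k=\emptyset,\\ \Phi(N^{(k)},L_k)&\text{if }M_k\text{ is drawn from }f_k,\\ \Psi(N^{(k)},L_k)&\text{otherwise.}\end{cases}$$

**Theorem 4 (Main result; Theorem 6 of SSN, corrected).** Under Assumptions 5.1 and 5.2, with probability at least $1-(K+2T)\alpha$, Algorithm 1 satisfies both

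$$\mathrm{FP}+\mathrm{FN}\le\sum_{k=0}^H\Big(\frac{D_k}4+\mathbf 1_{M_k=\emptyset}\,\widehat\tau^{(k)}\Big)$$

and

$$\mathrm{Abstains}\le\sum_{k=0}^H\Big(\Gamma_k+\frac{D_k}2+\widehat\tau^{(k)}\Big).$$

**The explicit constants are retained.** SSN have $D_k$ in both sums. Let $B(n)=7\sqrt{n\ln(1612\ln(en)/\alpha^2)}$ and $B(0)=0$. Their Appendix E charges $B(L_k)$ to an unmatched segment and $B(N+T)-\frac47B(N)$ to a segment matched by $N$ offline points. The logarithm in $B(n)$ is increasing and exceeds $\ell(n)$. Hence $\Phi(N,L)\le B(N+L)-B(N)$, which implies both charges.

**The rates are retained.** The main text of SSN charges $\sqrt{N+L}-\sqrt N$ up to polylogarithmic factors in $T/\alpha$. For $N\le T^2$, the quantity $\Phi(N,L)$ has this form. For $N>T^2$, in the non-vacuous range $T<1/\alpha$,

$$\Phi(N,L)\le 7L\sqrt{\frac{\ell(N+L)}{N+L}}\le7\sqrt{\ell(T^2)}\le20\ln\frac1\beta,$$

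and this fits in the unused half of $D_k$.

**Proof sketch.** Coverage rules out false alarms, and tightness forces an alarm within $D_k/4$ steps of change $k$. After that alarm, coverage keeps the matching dataset in $J$, and tightness removes all the others within $\widehat\tau^{(k)}$ steps. Lemma 3 counts the remaining abstentions. Appendices A and B contain the complete proof.

## 6. Related Work

**The original analysis.** The only earlier proof we know is in Appendices B–E of SSN. The model, the algorithm and the form of the bounds are theirs. We also keep their induction over change points, and their use of disjoint intervals to detect changes and discard datasets. The detector is due to Shekhar and Ramdas (2023). Our simplification lies in the probabilistic estimates. Lemma 2 replaces the uniform empirical process bound. Lemma 3 replaces the conditional abstention estimates, Azuma's inequality, and the subtraction of a lower bound from an upper bound in the offline case.

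**Confidence sequences.** Reducing quantile coverage to a binomial count is classical, and appears in the sequential setting in Darling and Robbins (1967). Union bounds over time are also standard; see, for example, Szörényi et al. (2015). The radius $u_n$ comes from Howard and Ramdas (2022), whose uniform bound uses a maximal inequality for the empirical process over geometric epochs. We use their formula because the algorithm does, but we do not use their theorem.

**Sequential ranks.** The independence of sequential ranks goes back to Rényi (1962) and Barndorff-Nielsen (1963). The same idea gives the independence of errors in online conformal prediction (Vovk, 2002; Shafer and Vovk, 2008). Lemma 3 applies it to abstentions. Perini and Davis (2023) analyze a related rank-based rejection rule in the batch setting.

## 7. Discussion

The guarantees for Algorithm 1 follow from fixed-sample binomial tails and the symmetry of an i.i.d. sample. Our union bound uses the factor $T$ in the failure probability of the main theorem. We make no claim about the horizon-free failure probability in Theorem 2 of SSN, which concerns a stationary stream without change detection.

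Proposition 1 also exposes a limitation of the algorithm. In that example, ignoring the offline data gives only $O(\sqrt{T\ln T})$ abstentions, so pooling is worse by a polynomial factor. The example attains the bound $\Psi$ up to a constant.

# Supplementary Materials

## A. Proofs from Section 4

We quote one result (Hoeffding, 1963): if $X$ is binomial with $n$ trials and $s\ge0$, then each of $\mathbb P[X-\mathbb EX\ge s]$ and $\mathbb P[X-\mathbb EX\le-s]$ is at most $e^{-2s^2/n}$.

For a sample $A$ of size $n\ge1$, let $c_A(x)$ count its entries that are at most $x$, and let $d_A(x)=c_A(x)-np$. Then

$$|d_A(x)|\le2w_n-1\ \Longrightarrow\ x\in C(A)\ \Longrightarrow\ |d_A(x)|<2w_n+1. \tag{3}$$

Indeed, in the notation of Section 2.3, the first condition gives $\lceil a\rceil\le c_A(x)<\lfloor b\rfloor$, so $y_{\lceil a\rceil}\le x<y_{\lfloor b\rfloor}$. The second gives $y_{\lfloor a\rfloor}\le x\le y_{\lceil b\rceil}$, so $\lfloor a\rfloor\le c_A(x)\le\lceil b\rceil$.

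### A.1. Proof of Lemma 2

(a) The count $c_A(q)$ is binomial with mean $np$, and $2w_n-1\ge1.5w_n$. By (3), Hoeffding's inequality and (1), coverage fails with probability at most $2e^{-4.5nu_n^2}\le2\beta^2$.

(b) Suppose some $z\in C(A)$ has $F(z)>p+3u_n$. Then $p+3u_n<1$, and $z$ exceeds the fixed point $x=Q_f(p+3u_n)$. By (3), $d_A(x)\le d_A(z)<2w_n+1$, whereas $\mathbb E\,d_A(x)=3w_n$. Since $u_n<1/3$, this has probability at most

$$e^{-2(w_n-1)^2/n}\le e^{-2nu_n^2+4u_n}\le e^{4/3}\beta\le4\beta .$$

The case $F(z)<p-3u_n$ is symmetric.

(c) After exchanging the two samples if necessary, some $\delta>3\max(u_n,u_{n'})$ satisfies $Q_f(p+\delta)\le Q_g(p-\delta)$. Tightness puts $C(A)$ strictly to the left of the first point and $C(A')$ strictly to the right of the second. ∎

### A.2. Proof of Lemma 3

For i.i.d. $X_1,\dots,X_m$, the *sequential ranks* $R_n=c_{X_{1:n}}(X_{n+1})$, $1\le n<m$, are independent, and $R_n$ is uniform on $\{0,\dots,n\}$. This is because inserting the points one at a time gives a bijection between the $m!$ rank sequences and the $m!$ equally likely orderings.

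Let $U$ count the indices $n$ for which $R_n$ lies in a prescribed deterministic set $E_n$, and suppose $\mathbb EU\le\mu$. For $0<\theta\le1$, independence gives

$$\mathbb Ee^{\theta U}\le e^{\mu(e^\theta-1)}\le e^{\mu\theta(1+\theta)}.$$

By Markov's inequality with $\theta=1/34$, with probability at least $1-\alpha$,

$$U\le\tfrac{35}{34}\mu+34\ln(1/\alpha). \tag{4}$$

It remains to bound $Z$ by such a count.

*Case $N=0$ or $g=f$.* List $M$ and then $Y_1,\dots,Y_L$ as one i.i.d. sequence. If index $n$ is counted by $Z$, then (3) confines $R_{N+n}$ to a fixed set of at most $4w_{N+n}+3$ integers. The corresponding count has mean at most

$$\sum_{n=1}^{L-1}\Big(4u_{N+n}+\frac3{n+1}\Big)\le6.8\sqrt{\ell(N+L)}\,\big(\sqrt{N+L}-\sqrt N\big)+3\ln L,$$

by comparison with integrals. Since $\frac{35}{34}\cdot6.8=7$, the claim follows from (4).

*Remaining case.* Use the sequential ranks of $Y_1,\dots,Y_L$ alone. Suppose index $n$ is counted, and write $W=Y_{1:n}$ and $A=M\cup W$. Both $q$ and $Y_{n+1}$ lie in $C(A)$, and $W$ has no more entries between them than $A$ has. Since $W$ also covers $q$, (3) gives

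$$|R_n-np|\le|d_A(Y_{n+1})-d_A(q)|+|d_W(q)|<6w_{N+L}+3 .$$

This allows at most $12w_{N+L}+7\le16w_{N+L}$ values of $R_n$. Apply (4) with $\mu=16w_{N+L}\ln L$, and note that $\frac{35}{34}\cdot16\cdot0.85=14$. ∎

## B. Proof of Theorem 4, general case

We may assume $(K+2T)\alpha<1$, so $T<1/\alpha$. Put $m_0=0$, and $m_k=\lfloor D_k/4\rfloor$ for $k\ge1$. For $1\le k\le H$ we have

$$m_{k-1}+m_k\le L_{k-1},\qquad m_k<L_k,\qquad 3u_{m_k}<\Delta_k. \tag{5}$$

The first two inequalities follow from Assumption 5.1. For the third, let $\Lambda=\ln(1/(\beta\Delta_k^2))$. Then $m_k\ge19\Lambda/\Delta_k^2$. Also $m_k<1/\alpha$, so $\ell(m_k)\le\ln m_k+0.8\Lambda\le1.8\Lambda$. Hence $9u_{m_k}^2\le(9\cdot1.8/19)\Delta_k^2<\Delta_k^2$.

Let $r_0=1$. For $k\ge1$, let $r_k$ be the first alarm time in segment $k$, or $\infty$ if there is none. For $r$ in segment $k$, let $Z_{k,r}$ be the count of Lemma 3 for the sample $M_k$ and the scores $S_{r:\tau_{k+1}-1}$.

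**Definition B.1 (Good event).** The event $\mathcal E$ is the conjunction of the following statements. Tightness always refers to a sample's own distribution.

- **(G1)** Every dataset covers its own quantile. Every block of consecutive scores within a segment $k$ covers $q_k$, both alone and pooled with $M_k$.
- **(G2)** Every dataset is tight, and so is the block of the first $m_k$ scores of each segment $k\ge1$.
- **(G3)** For each $k$ with $r_k<\infty$, every block within segment $k$ that starts at $r_k$ is tight, and $Z_{k,r_k}\le\Gamma_k+38\ln(1/\alpha)$.

**Step 1: the good event is likely.** Statement (G1) concerns at most $K+2T^2$ samples. By Lemma 2(a) and $\beta T<1$, it fails with probability at most

$$2\beta^2(K+2T^2)\le2\beta(K+2T).$$

By Lemma 2(b), (G2) fails with probability at most $8\beta(K+H)$.

For (G3), fix $r$ in segment $k$. The event $\{r_k=r\}$ is determined by $S_{1:r-1}$, so conditioning on it leaves the joint distribution of $S_{r:T}$ and the offline data unchanged. By Lemmas 2(b) and 3 and $L_k<1/\alpha$, the requirement for segment $k$ fails with conditional probability at most $8\beta L_k+\alpha$. Averaging over $r$, summing over $k$, and adding the two earlier bounds gives

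$$\mathbb P[\mathcal E^c]\le10\beta(K+2T)+T\alpha\le(K+2T)\alpha .$$

From now on assume $\mathcal E$.

**Step 2: one prompt alarm per change.** If $r_k<\infty$, there is no alarm at any time in $(r_k,\tau_{k+1}]$. Indeed, at the first such alarm the window would lie within segment $k$, and by (G1) all its prefixes and suffixes would cover $q_k$.

We show by induction that $r_k\le\tau_k+m_k$. This holds for $k=0$. Assume it for $k-1$, and suppose no alarm occurs in $[\tau_k,\tau_k+m_k)$. At time $\tau_k+m_k$, which belongs to segment $k$, the window still starts at $r_{k-1}$.

By (5), the first $m_k$ scores of this window lie in segment $k-1$, so they form a tight block by (G3). Its last $m_k$ scores form a tight block by (G2). By Lemma 2(c) and (5), the two intervals are disjoint, and an alarm is raised.

**Step 3: the count in segment $k$.** At most $m_k$ times precede $r_k$ in this segment. Consider a time $t=r_k+n$ in the segment, with $n\ge0$, at which no alarm is raised. By Step 2, the window is $W=S_{r_k:t-1}$. Two facts determine the reference sample.

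- A matching dataset always belongs to $J$, because both it and $W$ cover $q_k$.
- If $n\ge\widehat\tau^{(k)}$, no other dataset belongs to $J$, by (2), (G2), (G3) and Lemma 2(c).

Thus the reference sample is $M_k\cup W$ whenever $n\ge\widehat\tau^{(k)}$. If $M_k\ne\emptyset$, it is either $W$ or $M_k\cup W$ for every $n$. Both samples cover $q_k$, so the segment has at most

$$m_k+\mathbf 1_{M_k=\emptyset}\,\widehat\tau^{(k)}$$

mistakes.

Every abstention with $n\ge\max(1,\widehat\tau^{(k)})$ is counted by $Z_{k,r_k}$. By (G3), the segment therefore has at most

$$m_k+1+\widehat\tau^{(k)}+\Gamma_k+38\ln(1/\alpha)$$

abstentions. Finally, $1+38\ln(1/\alpha)\le40\ln(1/\beta)$. The right side equals $D_0/2$, and it is at most $D_k/4$ for $k\ge1$ because $\Delta_k\le1/2$. Since $m_0=0$ and $m_k\le D_k/4$, summing over $k$ proves both bounds. ∎

## C. Proof of Lower Bound

Let $I=[1-N^{-2},1+N^{-2}]$. With probability tending to one, all three of the following hold.

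- No offline point lies in $I$. This fails with probability at most $1/N$.
- $|d_{\mathcal D_1}(1)|\le w_N$. This fails with probability at most $2\beta$, by Hoeffding's inequality and (1).
- Statement (G1) holds. This fails with probability at most $2\beta(1+2T)$.

In that case there are no alarms, and the reference sample at time $n+1$ is $A=\mathcal D_1\cup S_{1:n}$. The function $d_{\mathcal D_1}$ is constant on $I$. Writing $R_n$ for the sequential ranks of the stream, we get

$$d_A(S_{n+1})=d_{\mathcal D_1}(1)+R_n-n/2 .$$

By (3), the algorithm abstains whenever $|R_n-n/2|\le w_N-1$.

Let $U$ count these rank events over $2w_N\le n<T$. Unconditionally they are independent. For large $T$, the event with index $n$ has probability at least $(2w_N-3)/(n+1)\ge w_N/(n+1)$. Since $w_N=\Theta(T^{3/4}\sqrt{\ln T})$,

$$\mathbb EU\ge\big(\tfrac14-o(1)\big)\,w_N\ln T=\Omega\big(T^{3/4}(\ln T)^{3/2}\big).$$

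Also $\operatorname{Var}U\le\mathbb EU$, so Chebyshev's inequality gives $U\ge\mathbb EU/2$ with probability tending to one. Intersecting this event with the three above proves Proposition 1. ∎
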